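# Spatial Covariance Learning for the Hybrid MIMO Architecture with Near-Optimally Few Snapshots: A Gridless Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid multiple-input-multiple-output (MIMO) receiver has to learn the dominant eigenspace of the spatial channel covariance from $M$ linear measurements of each $N$-dimensional fading snapshot. We determine how many snapshots this takes. Let $\kappa$ be the total received power divided by the mean of the eigenvalues of interest. Up to logarithmic factors, $(1+\kappa/M)(1+\kappa/N)/\epsilon^2$ snapshots suffice to capture a fraction $1-\epsilon$ of the optimal power, using one-bit phase shifters, no feedback, and polynomial time. The result holds for every spatially stationary channel and every eigenspace dimension, with no sparsity assumption. It also holds for the subspace of $L$ paths with arbitrary angles, powers, and correlations, with no grid or separation assumption. For stationary channels the bound is optimal in all parameters among open-loop receivers. At fixed accuracy it is optimal for both classes even among adaptive receivers. Independent random phases, the usual choice, require order $(1+\kappa/M)^2/\epsilon^2$ snapshots.

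## I. Introduction

Hybrid arrays connect many antennas to a few radio frequency (RF) chains. Their analog stage can be designed from the dominant eigenvectors of the spatial channel covariance, which changes much more slowly than the channel. Learning these eigenvectors is difficult because the receiver sees only a few projections of each channel realization before it fades.

Park and Heath [1] proposed to change the analog combiner at every snapshot and to treat the covariance of the path gains as a general Hermitian matrix. They proved that their greedy algorithms recover the path support as the number of snapshots tends to infinity. The analysis is noiseless, places $L\le M$ uncorrelated paths of equal power on an orthogonal grid, and uses random combiners. Their simulations measure the power captured by the estimated eigenspace, a criterion due to Haghighatshoar and Caire [2]. This leaves open how many snapshots are needed to capture that power, and how the combiner should vary.

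Several finite-sample results address parts of this question. For support recovery on a grid with Gaussian combiners, Ramesh, Murthy, and Tyagi [3] showed that order $(L/M)^2\log(L(N-L))$ snapshots are necessary and sufficient when $\log^2L\le M<L/2$. A diffuse channel, however, has no sparse support, and closely spaced paths cannot be resolved stably. Gridless Toeplitz estimators based on a fixed antenna selection need order $\sqrt N$ RF chains or an approximately low-rank covariance [2], [4], [5]. They also exclude correlated paths, whose covariance is not Toeplitz. Treating such a covariance as unstructured is expensive. Estimating an $L\times L$ covariance in spectral norm from random $M$-dimensional projections takes about $L^3/M^2$ snapshots [6].

In this paper, we find the snapshot complexity, up to logarithmic factors, for both diffuse and correlated channels. For $L$ paths at per-antenna signal-to-noise ratio (SNR) $\rho\ge L/N$, it is
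$$1+\frac LM\Big(1+\frac1\rho\Big)$$
at fixed accuracy. The construction rests on two ideas. The first is to hash blocks of directions at all densities, so that each block is measured at a density suited to its power. The second is a structural result on the projector onto any $L$ steering vectors. In one fixed frame, this projector is nearly supported on about $L$ beams, and its blocks satisfy convex constraints that can be exploited from few snapshots. The subspace can therefore be learned without estimating the angles or the $L^2$ correlations.

We build on several earlier ideas. Random multi-armed beams were used for beam alignment in [7], [8], and [8] observed that the best density depends on the SNR. Our preliminary power estimate follows the count-min sketch [9]. Two sketches of one sample were multiplied to remove bias in [10]. The filter in Appendix C is Ostrovskii's [11], who also uses intervals that shrink toward the boundary. The passage from low displacement rank to compressible Fourier blocks is known from Toeplitz solvers [12]. We round to a subspace as in [13], and our adaptive converse follows the approach of [14].

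Our notation is as follows. $A^*$, $A^{\mathsf T}$, and $\bar A$ are the conjugate transpose, transpose, and conjugate. $\|A\|$, $\|A\|_F$, and $\|A\|_1$ are the spectral, Frobenius, and nuclear norms. $\|A\|_{(k)}$ is the sum of the $k$ largest singular values, and $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$. The letters $C,c$ denote positive absolute constants. With $T$ snapshots, we put $\Lambda=\log(2NT)$ and write $x\lesssim y$ for $x\le C\Lambda^Cy$. "With high probability" means with failure probability at most $(NT)^{-C}$, where this exponent can be made any constant by enlarging the other constants. Union bounds over polynomially many events are taken without comment.

## II. System model and preliminaries

### A. System model

A uniform linear array has antennas $n=0,\dots,N-1$ and $M$ RF chains, where $4\le M\le N$. The receiver observes
$$W_tx_t,\qquad x_t=h_t+z_t,\qquad t=1,\dots,T.$$
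Here $W_t\in\mathbb C^{M\times N}$, and the channels $h_t\sim\mathcal{CN}(0,R)$ and noises $z_t\sim\mathcal{CN}(0,\sigma^2I)$ are all independent. We assume that $\sigma^2>0$ and $\operatorname{Tr}R>0$ are known, and put
$$\Sigma=R+\sigma^2I,\qquad \tau=\operatorname{Tr}\Sigma,\qquad \rho=\frac{\operatorname{Tr}R}{N\sigma^2}.$$
A receiver is *open-loop* if its combiners are chosen independently of the observations. An *adaptive* receiver may choose $W_t$ from past observations. Both may be randomized.

Let $a(\theta)=(e^{2\pi in\theta})_{n=0}^{N-1}$ for $\theta\in\mathbb R/\mathbb Z$. We study two classes of channels.

- **Stationary channels.** $R$ is Toeplitz. This allows any angular power spectrum.
- **$L$-path channels.** The range of $R$ lies in the span of $a(\theta_1),\dots,a(\theta_L)$, where $L\le N$. The distinct frequencies $\theta_\ell$ and the covariance of the path gains are arbitrary.

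### B. Preliminaries: efficiency and the snapshot scale

The receiver outputs an orthogonal projector $\hat P$ of prescribed rank $k$. Its efficiency, as in [1], [2], is
$$\eta=\frac{\operatorname{Tr}(\hat PR)}{\|R\|_{(k)}}\in[0,1].$$
Our results are expressed through
$$\kappa_k(R)=\frac{k\tau}{\|R\|_{(k)}},\qquad T_\star(\kappa)=\Big(1+\frac\kappa M\Big)\Big(1+\frac\kappa N\Big).$$
An $L$-path channel has $\kappa_L(R)=L(1+1/\rho)$.

## III. Covariance learning for hybrid architecture: two key ideas

We first design an open-loop estimator for blocks of the covariance and apply it to stationary channels. We then combine it with a convex program for $L$-path channels.

### A. Hashing blocks of directions with one-bit beams

Let $d\le32N$ be a power of two. A *window of size $d$* is a function $\chi$ with values in $[0,1]$, supported on at most $d$ consecutive antennas. Its *beams* are
$$b_\theta(n)=d^{-1/2}\chi(n)e^{2\pi in\theta},\qquad \theta\in\{0,1/d,\dots,(d-1)/d\}.$$
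The matrix $B$ with these columns satisfies $BB^*=\operatorname{diag}(\chi^2)$.

A *family* consists of two windows of sizes $d,d'$, a dyadic width $\omega\in[1/\min(d,d'),1]$, and an offset that is a multiple of $\omega$. It has $1/\omega$ *blocks* $\beta=(\mathcal I,\mathcal J)$. Here $\mathcal I$ ranges over the half-open dyadic arcs of length $\omega$, and $\mathcal J$ is $\mathcal I$ shifted by the offset. We identify $\mathcal I$ and $\mathcal J$ with the beams of the first and second window whose frequencies they contain. Primes refer to the second window. Each family comes with known upper bounds $\tau_1,\tau_2$ on $\sum_n\Sigma_{nn}$ over the supports of its two windows.

Fix a list of families. A *mode* is a family together with a density $\alpha\in\{1,1/2,\dots,\omega\}$. The number $Q$ of modes will always satisfy $Q\lesssim1$. Each snapshot carries $\lfloor M/4\rfloor$ independently designed *trials* of the following form.

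1. Choose a mode uniformly. Select each block of its family independently with probability $\alpha$.
2. Draw independent uniform $\xi_\theta\in\{\pm1,\pm i\}$. Let $u=\operatorname{Re}\sum_\theta\xi_\theta b_\theta$, summed over the selected arcs $\mathcal I$, and let $A=2\|u\|_\infty$.
3. On the support of the window, draw independent $s_n\in\{\pm1\}$ with mean $u_n/A$, where $0/0=0$. Put $s_n=0$ elsewhere, and record $y=As^{\mathsf T}x_t$.
4. Repeat steps 2 and 3 with fresh randomness on the selected arcs $\mathcal J$, obtaining $\xi'$ and $y'$.

The vector $s$ is the average of two $\pm1$ vectors. A trial therefore uses four RF chains with one-bit phase shifters.

A trial is a *hit* for $\beta$ at density $\alpha$ if it uses the family of $\beta$ at that density and selects $\beta$. It is *loud* if $|y|^2/\tau_1+|y'|^2/\tau_2>K\alpha$. The threshold $K=C\Lambda^C$ and a small constant $c_0$ are fixed in Appendix A. We assume $T\ge K$ and $4\mid T$. For $T<K$ our upper bounds hold for trivial estimators.

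**Algorithm 1 (block estimation).** Split the snapshots into two halves with $n_0$ trials each. For each family, let $\alpha_{\min}$ be its smallest density that is at least $K/(MT)$.

1. Using the first half, let $\alpha_\beta$ be the largest density $\alpha\ge\alpha_{\min}$ at which $\beta$ has at least $c_0\alpha n_0/Q$ loud hits. If there is none, let $\alpha_\beta=\alpha_{\min}$.
2. In the second half, *accept* a hit for $\beta$ at density $\alpha_\beta$ if it selects no block $\tilde\beta$ with $\alpha_{\tilde\beta}>32\alpha_\beta$. The probability $\gamma_\beta$ that a trial is an accepted hit is known.
3. Output the following estimate of $[B^*\Sigma B']_{\mathcal I,\mathcal J}$:
$$Y_\beta=\frac4{\gamma_\beta n_0}\sum_{\text{accepted}}y\,\overline{y'}\;\xi_{\mathcal I}(\xi'_{\mathcal J})^*.$$

Step 2 removes collisions with strong blocks. It creates no bias because it does not look at the current snapshot.

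**Algorithm 2 (stationary channels).** Let $\ell$ range over $N$ and the powers of two below $N$, including $1$. Let $d$ be the power of two in $[2\ell,4\ell)$. For each $\ell$, use the family whose windows, both of size $d$, are the indicators of the last and the first $\ell$ antennas. Take $\omega=1/d$, offset zero, and $\tau_1=\tau_2=\ell\tau/N$.

1. Run Algorithm 1, which returns scalars $Y_\theta$ for each family.
2. For $1\le m<N$, use the smallest $\ell\ge N-m$ to compute
$$\hat r_m=\frac1{N-m}\sum_\theta\big(Y_\theta-\sigma^2b_\theta^*b'_\theta\big)e^{2\pi im\theta}.$$
3. Put $\hat r_0=\operatorname{Tr}R/N$ and $\hat r_{-m}=\overline{\hat r_m}$. Output $\hat R=(\hat r_{n-n'})$ and the projector onto its $k$ leading eigenvectors.

### B. Exploiting the shift structure of the path subspace

Correlated paths can concentrate their energy near the ends of the array. We therefore use windows that shrink toward the ends. Put $g(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$, with $g(0)=0$. Let $\psi(t)=\cos(\pi g(|t|)/2)$ for $|t|<1$, and $\psi(t)=0$ otherwise. Then $\sum_{j\in\mathbb Z}\psi(t-j)^2=1$. Define
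$$\chi_j(n)=\psi\Big(\log_2\frac{n+1}{N-n}-j\Big).$$
Only $O(\log N)$ of these windows are nonzero. Give $\chi_j$ the size $d_j$ equal to the power of two in $[8\ell_j,16\ell_j)$, where $\ell_j=2^{-|j|}(N+1)$. The matrix $\Psi$ of all their beams has $O(N)$ columns and satisfies $\Psi\Psi^*=I$.

For each ordered pair of windows, let $d$ be the smaller size, and partition the pairs of frequencies as follows. Start with the sixteen products of dyadic arcs of length $1/4$. Call a product *far* if its arcs are neither equal nor adjacent. Split each product that is not far into four, and repeat down to width $1/d$. The remaining products of width $1/d$ that are not far are called *near*.

At each width there are at most seven offsets. Thus every matrix $F$ indexed by the beams is partitioned into blocks $F_\beta$ belonging to $O(\log^3N)$ families. For the window $\chi_j$ we use the power bound $\operatorname{Tr}R+\min(d_j,N)\sigma^2$. We impose on each family the convex constraints
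$$\max_\beta\|F_\beta\|_1\le C_0\Lambda,\qquad \omega d\sum_\beta\|F_\beta\|_1\le C_0L. \tag{1}$$
Here $C_0$ is the constant of Proposition 1 below. Put $L_1=\lceil C_0L\Lambda^3\rceil$.

**Algorithm 3 ($L$-path channels).**

1. Run Algorithm 1 separately on two halves of the snapshots. Assemble the blocks and subtract $\sigma^2\Psi^*\Psi$. This gives independent estimates $Z_1,Z_2$ of $\Psi^*R\Psi$.
2. Let $\mathcal V$ consist of the $L_1$ beams $b$ with the largest $\operatorname{Re}[Z_1]_{b,b}$, or of all beams if there are fewer.
3. Let $\hat F$ maximize $\langle F,Z_2\rangle$ over the matrices supported on $\mathcal V\times\mathcal V$ that satisfy $0\preceq F\preceq I$, $\operatorname{Tr}F\le L$, and (1).
4. Raise the eigenvalues of $\Psi\hat F\Psi^*$ within $[0,1]$ until they sum to $L$. Lay intervals of these lengths end to end, and draw $\zeta$ uniformly from $[0,1)$. Output the projector $\hat P$ onto the eigenvectors whose intervals meet $\zeta+\mathbb Z$.

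Step 3 is a semidefinite program of polynomial size, and accuracy $\operatorname{Tr}R/T$ suffices. Step 4 gives rank exactly $L$ almost surely, and $\mathbb E_\zeta\hat P\succeq\Psi\hat F\Psi^*$.

## IV. Theoretical analysis of the algorithms

This section shows that Algorithms 2 and 3 attain the scale $T_\star$ and that no receiver improves on it. We begin with the accuracy of Algorithm 1. For a set of beams, let $p(\cdot)$ be the sum of $b^*(\Sigma+\bar\Sigma)b$ over the set.

**Lemma 1.** *Fix a block $\beta=(\mathcal I,\mathcal J)$ and nonempty sets of beams $\mathcal I_0\subseteq\mathcal I$, $\mathcal J_0\subseteq\mathcal J$. Put $\nu=|\mathcal I_0|+|\mathcal J_0|$. For any $\Sigma$, with high probability,*
$$\big\|[Y_\beta]_{\mathcal I_0,\mathcal J_0}-[B^*\Sigma B']_{\mathcal I_0,\mathcal J_0}\big\|\lesssim\sqrt{\frac{\nu\big(\omega\tau_1\tau_2+p(\mathcal I)\tau_2+p(\mathcal J)\tau_1\big)}{MT}}+\frac{\nu\sqrt{\tau_1\tau_2}}{MT}+\frac{p(\mathcal I_0)+p(\mathcal J_0)}{\sqrt T}.$$

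*Proof:* Given in Appendix A.

The leading variance is the power of the block times the total power, whereas unstructured beams incur the total power squared. This gives our first main result.

**Theorem 1 (stationary channels).** *For every stationary channel, with high probability, Algorithm 2 satisfies, simultaneously for all $1\le k\le N$,*
$$\frac{\|\hat R-R\|_{(k)}}{\|R\|_{(k)}}\lesssim\sqrt{\frac{T_\star}T}+\frac{T_\star}T,\qquad 1-\eta\lesssim\sqrt{\frac{T_\star}T},\qquad\text{where }T_\star=T_\star(\kappa_k(R)).$$

*Proof:* Given in Appendix B.

No number of paths appears in Theorem 1. Suppose, for example, that the best $M$-column precoder captures signal power equal to a constant fraction of $\tau$. Then $\kappa_M=O(M)$, and polylogarithmically many snapshots suffice to learn a nearly optimal precoder, whatever the angular spectrum.

For correlated paths we need the following structural result. Let $\Pi_{\mathcal C}$ denote the coordinate projector onto a set $\mathcal C$ of beams.

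**Proposition 1.** *There is an absolute constant $C_0$ such that the projector $P$ onto the span of any $L\le N$ distinct steering vectors has two properties.*

*(i) There is a set $\mathcal C$ of at most $L_1$ beams with $\|(I-\Pi_{\mathcal C})\Psi^*P\|\le1/T$.*

*(ii) The matrix $\Psi^*P\Psi$ satisfies (1) for every family.*

*Proof:* Given in Appendix C.

Neither property deteriorates as the paths merge.

**Theorem 2 (correlated paths).** *For every $L$-path channel, Algorithm 3 outputs a projector of rank $L$ with*
$$1-\mathbb E\eta\lesssim\sqrt{\frac{T_\star(L(1+1/\rho))}T}.$$

*Proof:* Given in Appendix D.

In both theorems, a loss of $\epsilon$ is reached with $T_\star\epsilon^{-2}$ snapshots times a power of $\log(NT_\star/\epsilon)$. The following converse allows arbitrary complex combiners and unlimited computation.

**Theorem 3 (converse).**

*(a) Let $L\le N/4$ and $\rho>0$. Suppose that an adaptive receiver with $k=L$ achieves $\mathbb E\eta\ge1/2$ on all channels with $L$ uncorrelated paths of equal power at SNR $\rho$. Then $T\ge cT_\star(L(1+1/\rho))$.*

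*(b) Let $k\le N/8$, $\kappa\ge5k$, and $0<\epsilon\le1/4$. Suppose that an open-loop receiver achieves $\mathbb E\eta\ge1-\epsilon$ on all stationary channels with $\kappa_k(R)\le\kappa$. Then $T\ge cT_\star(\kappa)/\epsilon^2$.*

*(c) If in (b) each $W_t$ has independent, zero-mean, unit-modulus entries, then $T\ge c(1+\kappa/M)^2/\epsilon^2$.*

*Proof:* Given in Appendix E.

The channels in (a) belong to both classes. Hence, at fixed accuracy, correlation and lack of separation cost only logarithmic factors. Feedback and precise analog weights gain only logarithmic factors.

Part (c) covers the combiners of [1] followed by any baseband processing. Setting $M=N$ shows that a fully digital receiver has complexity $(1+\kappa/N)^2$. Thus $T_\star$ is the geometric mean of the digital complexity and the lower bound for random phases.

## V. Extension to other scenarios

We now remove the path model from Theorem 2 and the linear geometry from Theorem 1.

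### A. Extension to arbitrary covariance matrices

**Proposition 2.** *Let $R$ be any covariance and let $0<\epsilon<1$. Run Algorithm 3 with $\lceil L_1/\epsilon^2\rceil$ in place of $L_1$ in step 2. If $T\ge C\Lambda^CT_\star(L(1+1/\rho))/\epsilon^6$, then every projector $P$ onto $L$ distinct steering vectors satisfies*
$$\mathbb E\operatorname{Tr}(\hat PR)\ge\operatorname{Tr}(PR)-C\epsilon\operatorname{Tr}R.$$

*Proof:* Given at the end of Appendix D.

### B. Extension to planar arrays

Theorem 1 also holds for an $N_1\times N_2$ array with $N=N_1N_2$ and a covariance that depends only on the two lags. For scalar blocks, Appendix A uses only that $B$ is supported on its window, has norm at most one, and has $d$ columns with entries bounded by $d^{-1/2}$. Tensor products of the beams in Algorithm 2 have these properties. Use one family for each pair of lengths and each pair of lag signs, exchanging the first and last antennas in a coordinate with negative lag. The weight $w$ in Appendix B becomes a product of two such weights. This costs only further logarithmic factors.

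## VI. Conclusions

We showed that $(1+\kappa/M)(1+\kappa/N)$ is the snapshot complexity of learning the dominant channel subspace with a hybrid array, up to logarithmic factors. One-bit open-loop combiners attain it for arbitrary angular spectra and for arbitrarily close, correlated paths.

The results concern scaling. We have not optimized the logarithmic factors or tested the algorithms at practical array sizes. The optimal dependence on $\epsilon$ is established only for open-loop receivers on stationary channels.

## Appendix A: Proof of Lemma 1

Put $q_\beta=p(\mathcal I)/\tau_1+p(\mathcal J)/\tau_2$. Since $BB^*=\operatorname{diag}(\chi^2)$, we have $\sum_\beta q_\beta\le4$ over a family. For a trial with selected set $\mathcal S$, let $U=\sum_{\beta\in\mathcal S}(q_\beta+\omega)$.

**1) Moments of a measurement.** Write
$$y=\tfrac12\sum_\theta\big(\xi_\theta b_\theta^{\mathsf T}x+\bar\xi_\theta b_\theta^*x\big)+\sum_n(As_n-u_n)x_n. \tag{2}$$
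With high probability, every snapshot is *typical*. By this we mean that $|x_n|^2\lesssim\Sigma_{nn}$ for all $n$ and $|b^*x|^2+|b^{\mathsf T}x|^2\lesssim p(b)$ for all beams.

Each $u_n$ is a sum of $\omega d|\mathcal S|$ independent centered terms bounded by $d^{-1/2}$. Hence $(\mathbb E[A^r\mid\mathcal S])^{2/r}\lesssim\omega|\mathcal S|$ for $2\le r\le C\Lambda$. Khintchine's inequality, applied to both sums in (2), gives for typical $x$
$$\big(\mathbb E[|y|^r\mid x,\mathcal S]\big)^{2/r}\lesssim\tau_1U,\qquad\big(\mathbb E[|y'|^r\mid x,\mathcal S]\big)^{2/r}\lesssim\tau_2U. \tag{3}$$
For $r=2$, the same bounds hold after averaging over all $x$, by a direct variance computation.

We also need a lower bound, given a hit for $\beta$. Let $V=\sum_{b\in\mathcal I}(|b^*x|^2+|b^{\mathsf T}x|^2)$. We apply the Paley–Zygmund inequality three times.

- We have $\mathbb EV=p(\mathcal I)$ and $\mathbb EV^2\le2p(\mathcal I)^2$. So $V\ge p(\mathcal I)/2$ with probability at least $c$.
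- Given $x$ and $\mathcal S$, the first sum in (2) equals $u^{\mathsf T}x$ and has variance at least $V/4$. So $|u^{\mathsf T}x|^2\ge V/8$ with probability at least $c$.
- Given $x$ and $u$, the mean of $y$ is $u^{\mathsf T}x$. So $|y|^2\ge|u^{\mathsf T}x|^2/2$ with probability at least $c$.

In the last two steps, the fourth moment is at most $C$ times the squared second moment. This holds because each independent centered term is bounded by $C$ times its standard deviation, using $|u_n|\le A/2$ in the last step. Thus, for an absolute constant $c_0>0$,
$$\Pr\big(|y|^2\ge p(\mathcal I)/32\mid\text{hit}\big)\ge4c_0, \tag{4}$$
and likewise for $y'$ and $\mathcal J$.

**2) The chosen density.** A hit at density $\alpha$ has $\mathbb EU\le q_\beta+6\alpha$. If $\alpha\ge q_\beta$ and $K$ is large enough, Markov's inequality shows that the hit is loud with probability at most $c_0/4$. If $K\alpha<q_\beta/64$, it is loud with probability at least $4c_0$, by (4).

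By Hoeffding's inequality, the average of $\Pr(\text{loud}\mid\text{hit},x_t)$ over the first half is within $c_0/4$ of its mean with high probability. Given the snapshots, the trials are independent. For $\alpha\ge\alpha_{\min}$, the expected number of hits is $\alpha n_0/Q\ge cK/Q\ge C\Lambda$. By Chernoff's inequality, the test in step 1 therefore fails in the first case and passes in the second, with high probability. Consequently, for all blocks,
$$\frac{q_\beta}{128K}\le\alpha_\beta\le\max(q_\beta,\alpha_{\min}). \tag{5}$$

**3) Accepted trials.** Condition on a first half satisfying (5) and on typical snapshots in the second half. Write $\alpha=\alpha_\beta$.

A forbidden block has $q_{\tilde\beta}\ge\alpha_{\tilde\beta}>32\alpha$. There are at most $1/(8\alpha)$ such blocks, so $\gamma_\beta\ge\alpha/(2Q)$. Every other block has $q_{\tilde\beta}+\omega\lesssim\alpha$ by (5). Given acceptance, these blocks, apart from $\beta$, are still selected independently with probability $\alpha$. Bernstein's inequality gives $(\mathbb E[U^r\mid\text{accepted}])^{1/r}\lesssim\alpha$. Hence, given acceptance, (3) holds with $U$ replaced by $\alpha$.

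**4) Concentration.** By (2), $\mathbb E[\xi_\theta y\mid x,\mathcal S]=b_\theta^*x/2$ for a selected beam. The two measurements of a trial are independent given $x$ and $\mathcal S$. Thus the matrix
$$X=\frac4{\gamma_\beta}\mathbf 1_{\text{accepted}}\;y\,\overline{y'}\,\xi_{\mathcal I_0}(\xi'_{\mathcal J_0})^*$$
has mean $[B^*xx^*B']_{\mathcal I_0,\mathcal J_0}$.

We use the matrix Rosenthal inequality [15, Theorem A.1], after symmetrization and Hermitian dilation. For independent matrices $X_j$ with $\nu$ rows and columns in total, and $r\ge\max(2,2\log\nu)$, it states that
$$\Big(\mathbb E\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|^r\Big)^{1/r}\le C\sqrt r\,\max\Big\{\Big\|\sum_j\mathbb EX_jX_j^*\Big\|,\Big\|\sum_j\mathbb EX_j^*X_j\Big\|\Big\}^{1/2}+Cr\Big(\mathbb E\max_j\|X_j\|^r\Big)^{1/r}.$$
For a unit vector $f$, Hölder's inequality gives
$$f^*\mathbb E[XX^*]f=\frac{16|\mathcal J_0|}{\gamma_\beta}\,\mathbb E\big[|yy'|^2|f^*\xi_{\mathcal I_0}|^2\mid\text{accepted}\big]\lesssim\nu\alpha\tau_1\tau_2.$$
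The same bound holds for $X^*X$. With $r=C\Lambda$, we also have $(\mathbb E\max_j\|X_j\|^r)^{1/r}\lesssim\nu\sqrt{\tau_1\tau_2}$, since $n_0^{1/r}\le C$.

By Markov's inequality, with high probability the estimate differs from the corresponding block of the sample covariance by
$$\lesssim\sqrt{\frac{\nu\alpha\tau_1\tau_2}{MT}}+\frac{\nu\sqrt{\tau_1\tau_2}}{MT}.$$
Substituting $\alpha\lesssim\omega+q_\beta+1/(MT)$ gives the first two terms of the lemma.

Finally, Bernstein's inequality for products of Gaussians shows that the $(b,b')$ entry of the sample covariance has error $\lesssim\sqrt{p(b)p(b')/T}$. Taking the Frobenius norm gives the third term. ∎

## Appendix B: Proof of Theorem 1

Write $R=(r_{n-n'})$ and fix a length $\ell$. The lags between its two windows take $2\ell-1<d$ consecutive values. A lag $m$ assigned to $\ell$ satisfies $\ell/2<N-m\le\ell$, and all $N-m$ antenna pairs with this lag lie in the two windows. Fourier inversion gives
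$$\sum_\theta b_\theta^*Rb'_\theta\,e^{2\pi im\theta}=(N-m)r_m.$$

Let $e_\theta=Y_\theta-b_\theta^*\Sigma b'_\theta$ and $X=B\operatorname{diag}(e_\theta)B'^*$. Put $w_m=d/(N-m)$ on the assigned lags and $w_m=0$ elsewhere. The part of $\hat R-R$ on these lags has entries $w_{n-n'}X_{n,n'}$. It therefore equals
$$\int_0^1\hat w(\phi)\operatorname{diag}(a(\phi))\,X\operatorname{diag}(a(\phi))^*\,d\phi,\qquad\hat w(\phi)=\sum_mw_me^{-2\pi im\phi}.$$
On its interval of support, $w$ is monotone and at most $8$. Abel summation and the $L^1$ bound for the Dirichlet kernel give $\int|\hat w|\le C\log N$. Hence the norm $\|\cdot\|_{(k)}$ of this part is at most $C\log N$ times the largest sum of at most $k$ of the numbers $|e_\theta|$.

Put $E=\|R\|_{(k)}+k\tau/N$. Any set of at most $k$ beams of one window has $p\le2E$, since $\|B\|\le1$ and $\sigma^2\le\tau/N$. Also $\omega\tau_1\tau_2\le\tau^2/N$. Apply Lemma 1 with $\nu=2$ and the Cauchy–Schwarz inequality, then sum over the lengths and add the conjugate lags. This gives
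$$\|\hat R-R\|_{(k)}\lesssim\sqrt{\frac{k\tau E}{MT}}+\frac{k\tau}{MT}+\frac E{\sqrt T}.$$

With $\kappa=\kappa_k(R)$, we have $k\tau=\kappa\|R\|_{(k)}$ and $E=(1+\kappa/N)\|R\|_{(k)}$. The first claim follows because $(1+\kappa/N)^2\le T_\star$.

Since $\hat P$ maximizes $\operatorname{Tr}(P\hat R)$ over projectors of rank $k$, we have $\operatorname{Tr}(\hat PR)\ge\|R\|_{(k)}-2\|\hat R-R\|_{(k)}$. Together with $\eta\ge0$, this proves the second claim. ∎

## Appendix C: Proof of Proposition 1

**1) The windows.** A nonzero window has $\ell_j>1/2$, so $d_j\ge8$. Its support contains at most $2\ell_j\le d_j-1$ integers, and on the support
$$\min(n+1,N-n)\ge\ell_j/3\ge d_j/48. \tag{6}$$

The function $\psi$ is of Gevrey class two, that is, $|\psi^{(r)}|\le C^{r+1}(r!)^2$. Regard $\chi_j$ as a function of a real variable, extended by zero. The argument of $\psi$ in its definition is analytic and bounded by $C$ on the disc of radius $\ell_j/6$ about each point of the support. Cauchy's estimates and Faà di Bruno's formula give $|\chi_j^{(r)}|\le C(C/d_j)^r(r!)^2$.

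Let $\hat f(\theta)=\sum_nf(n)e^{-2\pi in\theta}$. Taking $r=1$ gives the first bound below. Summing by parts $\lfloor c\sqrt{d_j|\theta|}\rfloor$ times gives the second, for $|\theta|\le1/2$:
$$|\chi_j(n)-\chi_j(n-1)|\le C/d_j,\qquad|\hat\chi_j(\theta)|\le Cd_je^{-c\sqrt{d_j|\theta|}}. \tag{7}$$

**2) Proof of (i).** Let $r=\lceil C\Lambda^2\rceil$ and fix a window of size $d$. If $d<48r$, put all its beams in $\mathcal C$. Otherwise let $m=\lfloor d/(48r)\rfloor$.

Let $a_m(\theta)$ be the steering vector of length $m$, and let $P_m$ project onto the span of the $a_m(\theta_\ell)$. Following [11], define
$$\varphi(\theta)=\|P_ma_m(\theta)\|^2/m.$$
This trigonometric polynomial has degree less than $m$. It satisfies $0\le\varphi\le1$, $\varphi(\theta_\ell)=1$, and $\int\varphi=\operatorname{Tr}P_m/m\le L/m$.

Let $\Omega=\{\varphi>1/2\}$. Put in $\mathcal C$ each beam whose frequency $\theta$ is within $1/(100m)$ of $\Omega$. Bernstein's inequality $|\varphi'|\le2\pi m$ shows that $\varphi\ge1/4$ on $[\theta,\theta+1/d)$. There are therefore at most $4dL/m\le CrL$ such beams. Summing over the windows gives $|\mathcal C|\le L_1$.

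Let $h$ be a unit vector in the range of $P$, extended by zero outside the array. The filter $\varphi^r$ equals one at every $\theta_\ell$ and has degree at most $d/48-1$. By (6), filtering at a point of the window uses only antennas inside the array. Thus, on the window,
$$h(n)=\int_0^1\varphi(\theta)^r\hat h(\theta)e^{2\pi in\theta}\,d\theta.$$
The part of this integral outside $\Omega$ has $\ell^2$ norm at most $2^{-r}$. By (7), the part over $\Omega$ has inner product at most $C\sqrt d\,e^{-c\sqrt r}$ in modulus with each beam outside $\mathcal C$. Hence
$$\|(I-\Pi_{\mathcal C})\Psi^*h\|^2\le C\log N\,\big(4^{-r}+N^2e^{-c\sqrt r}\big)\le T^{-2}.$$

**3) A shift identity.** Extend all matrices by zero to $\ell^2(\mathbb Z)$, and let $S$ be the right shift. Let $\mathcal K$ be the space of sequences supported on $\{0,\dots,N\}$ whose Fourier transforms vanish at every $\theta_\ell$. It has dimension $N+1-L$.

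Let $P^\perp=I_N-P$. The projectors $P^\perp$ and $SP^\perp S^*$ have rank $N-L$, and their ranges lie in $\mathcal K$. So there are unit vectors $e,f\in\mathcal K$ such that the projector onto $\mathcal K$ is
$$P^\perp+ff^*=SP^\perp S^*+ee^*.$$
The map $v(n)\mapsto\overline{v(N-n)}$ preserves $\mathcal K$ and exchanges the two ranges. Therefore $|f_n|=|e_{N-n}|$.

Multiply the last display by $\operatorname{diag}(n)$ and take traces. This gives $\sum n|f_n|^2-\sum n|e_n|^2=N-L$. Writing $\delta_n$ for the standard basis vectors, we obtain
$$P-SPS^*=\delta_0\delta_0^*-\delta_N\delta_N^*-ee^*+ff^*,\qquad\sum_nn|e_n|^2=\sum_n(N-n)|f_n|^2=\frac L2. \tag{8}$$

**4) Windowing.** Fix two windows $\chi,\chi'$, viewed as diagonal matrices, and let $d$ be the smaller size. Put $G=\chi P\chi'$ and write
$$G-SGS^*=D_1+D_2,\qquad D_1=\chi(P-SPS^*)\chi'.$$
The matrix $D_1$ has rank at most four and nuclear norm at most four. If $d>96$, then (6) shows that both windows vanish at $0$ and $N$. In that case (6) and (8) bound the squared norms of $\chi e,\chi f,\chi'e,\chi'f$ by $48L/d$.

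The other term is $D_2=\chi SPS^*\chi'-(S\chi S^*)SPS^*(S\chi'S^*)$, which is controlled by (7) and $\|P\|_1=L$. In all cases,
$$\operatorname{rank}D_1\le4,\qquad\|D_1\|_1\le\min(4,CL/d),\qquad\|D_2\|\le C/d,\qquad\|D_2\|_1\le CL/d. \tag{9}$$

Apply on the left and on the right the unitary discrete Fourier transforms of the two window sizes, and denote the result by a tilde. The supports fit in one period, so (9) is preserved. The matrix $\tilde G$ is the part of $\Psi^*P\Psi$ belonging to these windows. With $z=e^{2\pi i\theta}$ and $z'=e^{2\pi i\theta'}$, it satisfies
$$(1-z'/z)\,\tilde G(\theta,\theta')=(\tilde D_1+\tilde D_2)(\theta,\theta').$$

**5) Proof of (ii).** The blocks of a family have disjoint rows and disjoint columns. Hence $\sum_\beta\|X_\beta\|_1\le\|X\|_1$ for every matrix $X$. A near block has $\omega d=1$ and a single row or column. Both inequalities in (1) follow for such blocks from $\|\tilde G\|\le1$ and $\|\tilde G\|_1\le L$.

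For a far block, let $z_0$ correspond to the center of $\mathcal I$. Then $|z-z_0|\le2\sin(\pi\omega/2)$ and $|z'-z_0|\ge2\sin(3\pi\omega/2)$. The ratio of these bounds is at most $1/2$ because $\omega\le1/4$. Thus
$$\frac1{1-z'/z}=-\sum_{j\ge0}\frac{z(z-z_0)^j}{(z'-z_0)^{j+1}}.$$
Entrywise multiplication by the $j$th term is multiplication by two diagonal matrices. It does not increase rank, and it multiplies nuclear norms by at most $C2^{-j}/\omega$. Summing over the family and using (9) gives
$$\sum_\beta\|\tilde G_\beta\|_1\le\frac C\omega\|D_1+D_2\|_1\le\frac{CL}{\omega d}.$$

It remains to bound a single block. Its smaller dimension is $\omega d$, so $\|(\tilde D_2)_\beta\|_1\le C\omega$. The contribution of $D_2$ to $\tilde G_\beta$ thus has nuclear norm at most $C$. The same is true of the contribution of $D_1$ from the terms with $j\ge\log_2(1/\omega)$. The remaining terms have total rank at most $4\log_2(1/\omega)$. Since $\|\tilde G_\beta\|\le1$, Weyl's inequalities give
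$$\|\tilde G_\beta\|_1\le4\log_2(1/\omega)+C\le C_0\Lambda.\qquad∎$$

## Appendix D: Proofs of Theorem 2 and Proposition 2

Normalize $\operatorname{Tr}R=1$ and put $\kappa=L\tau=L(1+1/\rho)$. Let $\Delta=\sqrt{T_\star(\kappa)/T}$. We may assume $\Delta\le1$. Write $\tilde R=\Psi^*R\Psi$ and $\tilde P=\Psi^*P\Psi$. Then $\operatorname{Tr}\tilde R=1$, and $\tilde P$ is a projector of rank $L$.

**1) A uniform error bound.** This step holds for every covariance $R$. Fix a set $\mathcal U$ of at most $v$ beams, where $v\ge L$. For a block, let $\nu_\beta=|\mathcal I\cap\mathcal U|+|\mathcal J\cap\mathcal U|$. Let $\mu_\beta$ be the sum of $b^*(R+\bar R)b$ over $\mathcal I$ plus the same sum over $\mathcal J$. Over a family,
$$\sum_\beta\nu_\beta\le2v,\qquad\sum_\beta\mu_\beta\le4,\qquad\sum_\beta\omega=1.$$

The noise contributes at most $C\omega\tau_1$ to $p(\mathcal I)$ and at most $C\omega\tau_2$ to $p(\mathcal J)$. Also $\tau_1\tau_2\le\tau(1+d\sigma^2)$, where $d$ is the smaller window size. By Lemma 1, with high probability each block of $Z_j-\tilde R$, restricted to $\mathcal U\times\mathcal U$, has norm
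$$\lesssim\sqrt{\frac{\nu_\beta\tau(\omega+\omega d\sigma^2+\mu_\beta)}{MT}}+\frac{\nu_\beta\tau}{MT}+\frac{\mu_\beta+\nu_\beta\sigma^2}{\sqrt T}.$$

Let $F$ be any matrix supported on $\mathcal U\times\mathcal U$ that satisfies (1) with $v$ in place of $L$. Then $\sum_\beta\|F_\beta\|_1^2(\omega+\omega d\sigma^2+\mu_\beta)\lesssim1+v\sigma^2$. Multiply the last display by $\|F_\beta\|_1$, apply the Cauchy–Schwarz inequality, and sum over the families. Simultaneously for all such $F$,
$$|\langle F,Z_j-\tilde R\rangle|\lesssim\sqrt{\frac{v\tau(1+v\sigma^2)}{MT}}+\frac{v\tau}{MT}+\frac{1+v\sigma^2}{\sqrt T}\le\frac{3v}L\Delta. \tag{10}$$
The last step uses $L\sigma^2\le\kappa/N$.

We use (10) in two ways. First, the diagonal entries are $1\times1$ blocks, and Lemma 1 holds for all of them at once. So (10) holds for $Z_1$ and $F=\Pi_{\mathcal U}$ simultaneously for every $\mathcal U$. Second, $\mathcal V$ is independent of $Z_2$. So (10) holds for $Z_2$ and every feasible point of step 3.

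**2) Proof of Theorem 2.** Let $P$ project onto the true steering vectors. Enlarge the set $\mathcal C$ of Proposition 1 to the size of $\mathcal V$. Then $\langle\Pi_{\mathcal C},\tilde R\rangle\ge1-T^{-2}$. The choice of $\mathcal V$ and (10) give
$$1-\langle\Pi_{\mathcal V},\tilde R\rangle\lesssim\Delta.$$

Let $F_0=\Pi_{\mathcal V}\tilde P\Pi_{\mathcal V}$. This matrix is feasible by Proposition 1(ii), since deleting rows and columns does not increase nuclear norms. If $\tilde Ph=h$, then $\|\Pi_{\mathcal V}h\|^2=h^*\tilde P\Pi_{\mathcal V}h\le\|h\|\,\|\tilde P\Pi_{\mathcal V}h\|$. It follows that
$$h^*F_0h\ge2\|\Pi_{\mathcal V}h\|^2-\|h\|^2.$$
The range of $\tilde R$ lies in that of $\tilde P$, so $1-\langle F_0,\tilde R\rangle\lesssim\Delta$. The optimality of $\hat F$ and (10) give the same bound for $\hat F$.

Finally, $\mathbb E_\zeta\operatorname{Tr}(\hat PR)\ge\langle\hat F,\tilde R\rangle$. The exceptional events have probability at most $1/T\le\Delta$, which completes the proof. ∎

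**3) Proof of Proposition 2.** Let $v=\lceil L_1/\epsilon^2\rceil$. The assumption on $T$ makes the error in (10) at most $\epsilon$ for sets of size $v$, and at most $\epsilon^3$ for sets of size $L_1$.

Each beam outside $\mathcal V$ has estimated power at most the average over $\mathcal V$, which is at most $2/v$. For the set $\mathcal C$ belonging to $P$, it follows that $\langle\Pi_{\mathcal C\setminus\mathcal V},\tilde R\rangle\le3\epsilon^2$. By Proposition 1(i),
$$\|\tilde P(I-\Pi_{\mathcal V})\tilde R^{1/2}\|_F\le\sqrt3\,\epsilon+1/T.$$
Therefore the feasible matrix $F_0=\Pi_{\mathcal V}\tilde P\Pi_{\mathcal V}$ satisfies
$$\langle F_0,\tilde R\rangle=\|\tilde P\Pi_{\mathcal V}\tilde R^{1/2}\|_F^2\ge\operatorname{Tr}(PR)-C\epsilon.$$
Optimality, (10), and rounding finish the proof as before. ∎

## Appendix E: Proof of Theorem 3

Normalize $\sigma^2=1$. Let $f_j=a(j/N)/\sqrt N$, and write $P_{\mathcal S}=\sum_{j\in\mathcal S}f_jf_j^*$, which is Toeplitz. Linearly dependent rows of a combiner may be deleted. For $\Gamma\succeq I$ define
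$$u_j(W,\Gamma)=f_j^*W^*(W\Gamma W^*)^{-1}Wf_j.$$
The matrix $\Gamma^{1/2}W^*(W\Gamma W^*)^{-1}W\Gamma^{1/2}$ is a projector of rank at most $M$. If $\Gamma=\sum_j\lambda_jf_jf_j^*$, it follows that
$$\lambda_ju_j\le1,\qquad\sum_j\lambda_ju_j\le M. \tag{11}$$
Moreover, $u_j$ is nonincreasing in $\Gamma$. After whitening by $W\Gamma W^*$, adding $xf_jf_j^*$ to $\Gamma$ changes the variance of one observed coordinate from $1$ to $1+xu_j$ and leaves the others unchanged.

**1) Reduction to testing.** Fix a set $\mathcal S$ of at least $4k$ indices. Let $\mathcal H$ be a uniform $k$-subset of $\mathcal S$, let $j$ be uniform in $\mathcal H$, and put $\mathcal H'=\mathcal H\setminus\{j\}$. Let $\mathbb P_{\mathcal H}$ be the law of the receiver's data and randomness when $R=s_0P_{\mathcal S}+s_1P_{\mathcal H}$. Define $\mathbb P_{\mathcal H'}$ by running the same receiver with $\mathcal H'$ in place of $\mathcal H$.

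Given $\mathcal H'$, the index $j$ is uniform over more than $3k$ values, and under $\mathbb P_{\mathcal H'}$ it is independent of $\hat P$. Under that law, $f_j^*\hat Pf_j$ has mean at most $1/3$. Therefore
$$\frac1k\,\mathbb E\operatorname{Tr}(\hat PP_{\mathcal H})\ge\frac12\quad\Longrightarrow\quad\mathbb E\operatorname{TV}(\mathbb P_{\mathcal H},\mathbb P_{\mathcal H'})\ge\frac16, \tag{12}$$
where $\operatorname{TV}$ is the total variation distance.

**2) Proof of (a).** Take $\mathcal S$ to be all indices, $k=L$, $s_0=0$, and $s_1=s=N\rho/L$. The hypothesis of (12) holds.

The distance between $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1-x)$ is at most $x$, since the first density is at least $1-x$ times the second. Coupling the two experiments one snapshot at a time gives
$$\operatorname{TV}(\mathbb P_{\mathcal H},\mathbb P_{\mathcal H'})\le\mathbb E_{\mathcal H}\sum_tsu_j(W_t,I+sP_{\mathcal H}).$$
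By (11), the average over $j\in\mathcal H$ is at most $MT/L$. Hence $MT\ge L/6$.

Next put $u_j=u_j(W_t,I+sP_{\mathcal H'})\le1$. The conditional relative entropy of snapshot $t$ under $\mathbb P_{\mathcal H'}$ with respect to $\mathbb P_{\mathcal H}$ is
$$\log(1+su_j)-\frac{su_j}{1+su_j}\le u_j\min(s,s^2).$$
Use the chain rule, average over $j\notin\mathcal H'$ with (11), and apply Pinsker's inequality. With (12), this gives $MT\min(s,s^2)\ge N/24$.

Since $\kappa=L+N/s$, we have $T_\star(\kappa)\le1+C(L+N/s+N/s^2)/M\le CT$.

**3) Proof of (b).** Let $\mathcal S$ be a uniform set of $4k$ indices. Take $s_0=s=N/(\kappa-4k)$ and $s_1=4\epsilon s$. Then $\kappa_k(R)=(\kappa+4\epsilon k)/(1+4\epsilon)\le\kappa$. Also
$$1-\eta\ge2\epsilon\big(1-\operatorname{Tr}(\hat PP_{\mathcal H})/k\big),$$
so (12) applies.

Condition on the combiners. Put $\Gamma=I+sP_{\mathcal S}$ and $v_t=su_j(W_t,\Gamma)$. The squared Hellinger affinity between $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1-x)$ is $1-x^2/(2-x)^2\ge1-x^2$. In snapshot $t$, the relevant $x$ is at most $4\epsilon v_t$. Affinities multiply over snapshots, and $\operatorname{TV}^2$ is at most one minus the squared affinity. Thus
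$$\frac1{36}\le16\epsilon^2\sum_t\mathbb Ev_t^2. \tag{13}$$

By (11), $v_t\le s/(1+s)\le5/(1+\kappa/N)$. Given $W_t$ and $\mathcal S\setminus\{j\}$, the index $j$ is uniform over $N-4k+1\ge N/2$ values. Monotonicity and (11) give
$$\mathbb Ev_t\le s\,\mathbb Eu_j(W_t,I+sP_{\mathcal S\setminus\{j\}})\le2sM/N\le10M/\kappa.$$
Since also $v_t\le1$, we obtain $\mathbb Ev_t^2\le C/T_\star(\kappa)$. Now (13) proves (b).

**4) Proof of (c).** By (13) and $v_t\le1$, it suffices to show that $\mathbb Ev_t^2\le CM^2/\kappa^2$. We have $\operatorname{Tr}\Gamma=s\kappa$. Put $r=\operatorname{Tr}\Gamma/\|\Gamma\|$. Then $v_t\le s/(1+s)=r/\kappa$, which settles the case $M\ge c'r$ for any fixed $c'>0$.

Suppose $M<c'r$. The Hanson–Wright inequality [16] states that a vector $w$ with independent centered entries of bounded subgaussian norm satisfies
$$\Pr\big(|w^*\Gamma w-\mathbb Ew^*\Gamma w|>x\big)\le2\exp\big(-c\min\{x^2/\|\Gamma\|_F^2,\;x/\|\Gamma\|\}\big).$$
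Apply it with $x=s\kappa/4$ and $w=W_t^*z$, where $z$ ranges over a $1/4$-net of the unit sphere of size at most $9^{2M}$. If $c'$ is small enough, then $W_t\Gamma W_t^*\succeq(s\kappa/2)I$ except with probability $2e^{-cr}$.

On this event, $v_t\le2\|W_tf_j\|^2/\kappa$. Since $\mathbb E\|W_tf_j\|^4\le CM^2$,
$$\mathbb Ev_t^2\le\frac{CM^2+2r^2e^{-cr}}{\kappa^2}\le\frac{CM^2}{\kappa^2}.\qquad∎$$
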